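# Adversarial Unlearning at the Threshold: When and How Fast RCAD Removes Spurious Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers trained on finite samples put weight on features that carry no information about the label. RCAD (Reducing Confidence along Adversarial Directions) is a regularizer designed to remove this weight. Its existing guarantee, for a Gaussian linear model, requires a strong signal, an accurate initialization, and on the order of $d/\epsilon^4$ samples to reach accuracy $\epsilon$ with $d$ spurious features. In this work we give a convergence criterion for the same algorithm that is necessary and sufficient apart from its boundary case. Under this criterion, $O((1+\operatorname{tr}\Sigma_2+\log(1/\delta))/\epsilon^2)$ samples and $O(\log(1/\epsilon))$ steps suffice in every dimension, where $\Sigma_2$ is the spurious covariance. The remaining error is an explicit Gaussian vector to leading order. Over a wide range of parameters the criterion reduces to the positivity of one matrix, and convergence then holds from every initialization that is no worse than chance. For a low-noise true feature, tuned RCAD is asymptotically within a factor of 7 of the minimax risk for every spurious spectrum. The criterion also shows that the hypotheses of the earlier guarantee need a correction.

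## 1 Introduction

A feature that is independent of the label will still correlate with it on a finite training set, and empirical risk minimization (ERM) uses that correlation. Setlur, Eysenbach, Smith and Levine [1] proposed RCAD as a remedy. It moves each training point a long way along the loss gradient and makes the model uncertain at the new point.

Their main theorem concerns a linear classifier with one true and $d$ spurious Gaussian features. It states that projected gradient ascent brings the spurious weights below $\epsilon$ in $O(\log(1/\epsilon))$ steps. It assumes a class separation that dominates the noise, a nonsingular covariance, and an initialization with small margin error. Its sample size grows as $\epsilon^{-4}$, and the proof carries an additional factor of $d$. This leaves open which assumptions are needed, what the true rate is, and whether that rate beats ERM.

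Our main contribution is to answer these questions for the same model and the same update rule. We identify a function of two scalars whose sign decides whether RCAD converges, and we prove a dimension-free $\epsilon^{-2}$ guarantee with its exact leading term (Theorem 2). For a wide range of parameters, we show that local stability of the optimal classifier already implies convergence from a whole hemisphere (Theorem 3). Finally, we prove a matching lower bound and show that RCAD can beat hinge-loss ERM at the same margin by an arbitrarily large factor (Theorem 6).

## 2 Related Work

**Table 1: Guarantees for distance $\epsilon$ from the optimal direction**, at fixed confidence. The first two rows use unlabeled data.

| method | initialization | samples | steps |
|---|---|---|---|
| entropy minimization [2] | small error | $C(d)/\epsilon^4$ | $O(\log\frac1\epsilon)$ |
| self-training, isotropic noise [3] | small error | $\tilde O(d/\epsilon^4)$ | $\tilde O(d/\epsilon^2)$ |
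| RCAD [1] | small margin error | $\tilde O(d/\epsilon^4)$ | $O(\log\frac1\epsilon)$ |
| RCAD (Theorem 3) | no worse than chance | $O((1+\operatorname{tr}\Sigma_2)/\epsilon^2)$ | $O(\log\frac1\epsilon)$ |

**Entropy objectives and spurious features.** The closest work is [1], and we know of no later improvement of its theorem. Its model and finite-sample argument come from Chen et al. [2]. Frei et al. [3] obtain an $\tilde O(d/\varepsilon^2)$ bound for self-training, where $\varepsilon$ bounds the *squared* distance. Like these works, we derive contraction from an inequality on the direction of the gradient. In contrast to them, we determine when that inequality holds.

**Uniform convergence of gradients.** Mei et al. [4] transfer population landscapes to finite samples, and Xu and Zeevi [5] sharpen this by localizing around the optimum. We use the same idea, but the RCAD gradient is discontinuous. For nonsmooth losses, Foster et al. [6] show that dimension-free uniform convergence can fail. We avoid this through Gaussian anti-concentration and vector contraction [7], a tool that [6] also applies to gradients. Our expansion of the iterates is of Bahadur type [8]. See [9] for recent expansions of subgradient iterates under growth conditions on the dimension.

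**Lower bounds.** Our lower bound applies the Cramér–Rao method for equivariant estimators, developed for principal subspaces by Wahl [10]. The new point is that RCAD attains this bound up to a universal constant.

## 3 RCAD in the Linear Model

**Notation.** Following [1], we observe $n$ independent copies of $(x,y)$. The label $y$ is uniform on $\{\pm1\}$, the true feature is $x_1\sim\mathcal N(\beta y,\sigma^2)$, and $x_2\sim\mathcal N(0,\Sigma_2)$ is an independent vector in $\mathbb R^d$. We take $\beta,\sigma>0$ and allow $\Sigma_2$ to be singular. The algorithm depends on the data only through
$$z=yx=(z_1,z_2)\sim\mathcal N(\beta e_1,\Sigma),\qquad \Sigma=\operatorname{diag}(\sigma^2,\Sigma_2).$$
The optimal unit classifier is $w^*=e_1$. We write $w=(w_1,w_2)$, and we write $P_n$ and $P$ for empirical and population averages. The variable $N$ is standard normal, with density $\varphi$ and distribution function $\Phi$.

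**The update.** Fix a margin $\gamma>0$ and an adversarial step $\alpha>0$, and let $l_\gamma=(\gamma-y\langle w,x\rangle)_+$. The objective analyzed in [1] is
$$P_n\exp\big(-|\langle w,\,x+\alpha\nabla_xl_\gamma\rangle|\big).$$
Put $\tau=\min(\alpha,\gamma)$ and
$$\psi(m)=\begin{cases}e^{m-\alpha},&m<\tau,\\-e^{\alpha-m},&\tau\le m<\gamma,\\-e^{-m},&m\ge\gamma.\end{cases}$$
The gradient at a unit vector and the normalized ascent step of [1] are
$$\hat g(w)=P_n\big[\psi(w^\top z)\,(z-2\alpha\mathbf 1\{w^\top z<\gamma\}w)\big],\qquad w^{(t+1)}=\frac{w^{(t)}+\eta\hat g(w^{(t)})}{\|w^{(t)}+\eta\hat g(w^{(t)})\|}.\tag{1}$$
This formula also fixes our convention at points of nondifferentiability. Every step reuses the same sample.

**Informal understanding.** The function $\psi$ is positive below $\tau$ and negative above it, so RCAD pulls all margins toward $\tau$. This moves their mean, which rewards the true feature when the mean is too small. It can also shrink their variance, which penalizes noisy features. Convergence depends on the sum of the two effects.

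## 4 Analysis: When Does RCAD Unlearn Spurious Features?

This section states the convergence results. Their proofs are in Appendix A.

**Setup.** Let the spectrum of $\Sigma_2$ lie in $[\lambda_-,\lambda_+]$, where $\lambda_-\ge0$. Define
$$A(u,v)=\mathbb E\,\psi(u+\sqrt vN),\qquad B(u,v)=-\partial_uA(u,v),$$
and
$$q(s,\lambda)=\beta A+(\lambda-\sigma^2)sB\quad\text{at}\quad(u,v)=\big(\beta s,\ \sigma^2s^2+\lambda(1-s^2)\big).\tag{2}$$
With $A_*,B_*$ denoting the values at $(\beta,\sigma^2)$, put
$$H=\beta A_*I+B_*(\Sigma_2-\sigma^2I),\qquad S=\mathbb E\,\psi(z_1)^2.$$
The eigenvalues of $H$ are $q(1,\lambda_j)$, where $\lambda_j$ are those of $\Sigma_2$.

Fix $s_0\in(-1,1)$ and $\delta\in(0,1)$, and let
$$\kappa=\min_{s\in[s_0,1],\ \lambda\in[\lambda_-,\lambda_+]}q(s,\lambda),\qquad\varepsilon_n=\sqrt{\frac{1+\operatorname{tr}\Sigma_2+\log(1/\delta)}{n}}.$$
Positive constants $c,C$ depend only on $\alpha,\beta,\gamma,\sigma,\lambda_\pm,s_0$. In particular they do not depend on $d$.

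**Lemma 1 (population drift).** *For a unit vector $w$, let $V(w)=(I-ww^\top)\mathbb E\hat g(w)$, $s=w_1$ and $v=w^\top\Sigma w$. Choose $\lambda\in[\lambda_-,\lambda_+]$ with $w_2^\top\Sigma_2w_2=\lambda\|w_2\|^2$. Then, with $A,B$ evaluated at $(\beta s,v)$,*
$$V_1(w)=(1-s^2)\,q(s,\lambda),\qquad V_2(w)=-\big[(\beta sA-vB)I+B\Sigma_2\big]w_2 .$$

Our main theorem says that the sign of this drift governs the finite-sample algorithm.

**Theorem 2 (criterion and exact rate).** *Let $\alpha,\beta,\gamma,\sigma>0$ be arbitrary, and suppose $\varepsilon_n\le c$. Each statement below holds with probability at least $1-\delta$, simultaneously for all $\eta\in(0,c]$ and all the unit initializations indicated.*

*(i) If $\kappa>0$, then for every initialization with $w_1^{(0)}\ge s_0$ and every $t\ge0$,*
$$\|w^{(t)}-w^*\|\le2e^{-c\eta t}+C\varepsilon_n.\tag{3}$$
*Moreover, there is a function $G$ of the sample, with law exactly $\mathcal N(0,\Sigma_2)$, such that for all $t\ge(C/\eta)\log(1/\varepsilon_n)$,*
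$$\big\|w_2^{(t)}-\sqrt{S/n}\;H^{-1}G\big\|\le C\varepsilon_n^{6/5}.\tag{4}$$

*(ii) If $\kappa<0$, then for $\Sigma_2=\lambda I$ with a suitable fixed $\lambda\in[\lambda_-,\lambda_+]$, every run with $w_1^{(0)}=s_0$ satisfies $w_1^{(t)}\le1-c$ for all $t$.*

Thus, when $\kappa>0$, the conclusion of [1], namely $\|w_2^{(T)}\|\le\epsilon$ and $w_1^{(T)}\ge\sqrt{1-\epsilon^2}$, holds with
$$n\ge C\,\frac{1+\operatorname{tr}\Sigma_2+\log(1/\delta)}{\epsilon^2},\qquad T=O(\log(1/\epsilon)).$$
The initialization may depend on the sample.

Although the objective is nonconcave, it is often enough to check the criterion at $s=1$. We say that **Condition U** holds if at least one of the following is true:

- (a) $\alpha=2\gamma$, with no restriction on the data distribution;
- (b) $\alpha\le2\gamma$ and $\beta\le\min(\alpha,\gamma)$;
- (c) $\gamma\le\alpha\le2\gamma$ and $\lambda_-\ge\frac23\sigma^2$.

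**Theorem 3 (sharp threshold).** *Let $\lambda_\pm$ be the extreme eigenvalues of $\Sigma_2$.*

*(i) If Condition U holds and $H\succ0$, then $\kappa>0$ for some $s_0<0$ depending only on $\alpha,\beta,\gamma,\sigma,\lambda_\pm$. Hence (3) and (4) hold from every initialization with $w_1^{(0)}\ge0$.*

*(ii) If $H$ has a negative eigenvalue, then every neighborhood of $w^*$ contains a unit initialization from which RCAD fails. That is, there is $c'>0$, depending on the instance and the initialization, such that for $\eta,\varepsilon_n\le c'$ we have $\inf_t\|w^{(t)}-w^*\|\ge c'$ with probability at least $1-\delta$.*

Two lemmas carry the proofs. The first shows that the drift can cross zero only downward as $s$ increases, so a positive drift at $w^*$ is positive on the whole hemisphere.

**Lemma 4 (local stability is global).** *Under Condition U, if $\lambda\in[\lambda_-,\lambda_+]$ and $q(1,\lambda)>0$, then $q(s,\lambda)>0$ for all $s\in[0,1]$.*

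The second shows that, despite the jumps of $\psi$, the sampling error of the gradient is almost constant near $w^*$.

**Lemma 5 (localized gradient error).** *Let $\ell=\log(e/\varepsilon_n)$ and $\varepsilon_n\le c$. With probability at least $1-\delta/2$, every unit $w$ satisfies*
$$\big\|(P_n-P)[(\psi(w^\top z)-\psi(z_1))z]\big\|\le C\ell^{3/2}\,\varepsilon_n^{1/2}\max(\|w-w^*\|,\varepsilon_n)^{3/4}.$$

**Comparison with the earlier results.**

(i) **Large separation is not sufficient.** The theorem of [1] assumes $\beta\gtrsim\alpha\gtrsim\max(\gamma,\|\Sigma\|_{\rm op})$ and $\beta\le\gamma+c_0\lambda_{\min}(\Sigma)$ for some $c_0$. Take $\Sigma=I$, a large $\gamma$, $\alpha=2\gamma$, $\beta=K\alpha$ for any $K\ge1$, and $c_0=\beta$. Then $\psi$ is odd about $\gamma$, so $q(s,1)$ has the sign of $\gamma-\beta s$. The barrier argument of Appendix A.5 shows that, for any $s_1\in(\gamma/\beta,1)$, the band $0\le w_1\le s_1$ is invariant with high probability for small $\eta$ and large $n$. These hypotheses therefore need an additional sign condition.

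(ii) **The threshold agrees with the toy experiment of [1].** There $\beta=0.5$, $\sigma=0.1$, $\Sigma_2=I$ and $\gamma=2$. For $\alpha=0.7$, Condition U(b) holds and $H\approx0.64I$. For $\alpha=0.01$, we get $H\approx-0.92I$. These signs match the reported success and failure. Both runs have $\alpha<\gamma$, a case that the proof in [1] excludes.

## 5 Analysis: Does RCAD Use Its Samples Optimally?

A learner does not know which direction is the true feature. We therefore compare RCAD with estimators that observe $(Ux,y)$ for an unknown orthogonal matrix $U$, and we let them know $\beta$, $\sigma$ and $\Sigma_2$. Define
$$\Lambda=\sum_{j=1}^d\frac{\sigma^2\lambda_j}{\beta^2\sigma^2+(\lambda_j-\sigma^2)^2}.$$

**Theorem 6 (optimality and comparison with ERM).**

*(i) For every $n$, every estimator $\hat w$ with values in the unit sphere satisfies*
$$\sup_U\mathbb E\|\hat w-Uw^*\|^2\ge\frac{\Lambda}{n+\Lambda}.$$

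*(ii) Suppose $\sigma\le\min(1,\beta)/10$, $\tau=\beta+\sigma$ and $\alpha\le2\gamma$. Then $H\succ0$ for every $\Sigma_2$. Run RCAD from $P_nz/\|P_nz\|$ with a fixed $\eta\le c$ for $T=\lceil(C/\eta)\log n\rceil$ steps. For every $U$,*
$$\lim_{n\to\infty}n\,\mathbb E\|w^{(T)}-Uw^*\|^2=S\operatorname{tr}(H^{-2}\Sigma_2)\le41\Lambda .$$
*If $\alpha=2\gamma$, the factor 41 can be replaced by 7.*

*(iii) Fix $\gamma>\beta$ and $\Sigma_2\ne0$, and let $\hat w^{\rm erm}$ minimize $P_nl_\gamma$ over the unit ball. For small $\sigma$, $\sqrt n\,\hat w_2^{\rm erm}$ has a centered Gaussian limit, whose total variance tends to $\operatorname{tr}\Sigma_2/\beta^2$ as $\sigma\to0$. For RCAD with the same $\gamma$ and $\alpha=\beta+\sigma$, the corresponding total variance is $O(\sigma^2)$.*

Since $\Lambda\ge c\operatorname{tr}\Sigma_2$, part (i) shows that the order $\operatorname{tr}\Sigma_2/\epsilon^2$ cannot be improved in mean square. The choice of $\alpha$ and $\gamma$ in part (ii) does not depend on $\Sigma_2$. Part (iii) compares the two methods at a common margin, as the toy experiment of [1] does. It makes no claim about ERM with a retuned margin. The proof is in Appendix B.

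## 6 Conclusion

In the Gaussian linear model, the sign of an explicit drift decides whether RCAD removes spurious features. When it does, the error has the optimal dimension-free order. Under Condition U the threshold is the positivity of $H$, and no accurate initialization is needed. Our results do not decide the boundary case $\kappa=0$, and the sample size at which (4) becomes accurate depends on $\sigma$ and $\kappa$. Like [1], we treat linear predictors and the exponential surrogate for entropy, so nonlinear models remain open.

## Appendix Outline

A. Proofs for Section 4.

B. Proofs for Section 5.

## A Proofs for Section 4

**Informal proof outline.**

- **Lemma 1:** Gaussian conditioning reduces the mean update to the scalar drift $q$.
- **Lemma 4:** We differentiate $q$ at a zero and show, in three cases, that the derivative is negative.
- **Lemma 5:** We clip the projections of the data and replace the jumps of $\psi$ by ramps. The large slope of a ramp affects only the few samples near a jump.
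- **Theorems 2 and 3:** A positive drift absorbs the sampling error and gives contraction. A negative drift creates a barrier.

Throughout we write $\varepsilon=\varepsilon_n$.

### A.1 Technical Lemmas

**Lemma A.1 (Gaussian matrices; [11], Theorem 6.1).** *If $X$ has $k$ independent $\mathcal N(0,\Sigma)$ rows, then with probability at least $1-e^{-x}$,*
$$\|X\|_{\rm op}\le\sqrt{\operatorname{tr}\Sigma}+\|\Sigma\|_{\rm op}^{1/2}(\sqrt k+\sqrt{2x}).$$

**Lemma A.2 (concentration of suprema; [12], Theorem 2.1).** *Let $\mathcal F$ be a separable class with $|f|\le K$ and $Pf^2\le\varsigma^2$. Let $\mathfrak R=\mathbb E\sup_f\frac1n\sum_i\epsilon_if(z^{(i)})$, with independent random signs $\epsilon_i$. With probability at least $1-e^{-x}$, for a universal constant $C$,*
$$\sup_f(P_n-P)f\le C\big(\mathfrak R+\varsigma\sqrt{x/n}+Kx/n\big).$$

**Lemma A.3 (vector contraction; [7]).** *Let $f_i$ be real-valued and $\phi_i$ vector-valued functions on a countable set, with $f_i(\theta)-f_i(\theta')\le\|\phi_i(\theta)-\phi_i(\theta')\|$. For independent random signs,*
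$$\mathbb E\sup_\theta\sum_i\epsilon_if_i(\theta)\le\sqrt2\,\mathbb E\sup_\theta\sum_{i,j}\epsilon_{ij}\phi_{ij}(\theta).$$

#### A.1.1 Two facts that allow singular covariances

*Smoothness.* The pairs $(u,v)$ in (2), for $|s|\le1$ and $\lambda\in[\lambda_-,\lambda_+]$, form a compact set on which $v=0$ forces $u=0$. The difference $A(u,v)-e^{u-\alpha+v/2}$ is a Gaussian integral over $[\tau,\infty)$. As $v\to0$, it tends to zero with all its derivatives, uniformly for $|u|\le\tau/2$. So $A$, $B$ and $q$ are smooth and bounded on this set. The same argument applies to an antiderivative $\Psi$ of $\psi$, so $F(w)=\mathbb E\Psi(w^\top z)$ is smooth on the sphere.

*Anti-concentration.* Let $\tau_j\in\{\tau,\gamma\}$ be a jump point of $\psi$. For every unit $w$ and $h>0$,
$$\Pr(|w^\top z-\tau_j|\le h)\le Ch.\tag{5}$$
To see this, we may assume $h\le\tau/4$. If $|w_1|\ge\tau/(2\beta)$, the variance of $w^\top z$ is bounded below. Otherwise the interval lies at distance at least $\tau/4$ from the mean, where any Gaussian density is at most $4/\tau$.

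### A.2 Proof of Lemma 1

Let $m=w^\top z\sim\mathcal N(u,v)$, where $u=\beta s$. For $v>0$ we have $\mathbb E[z\mid m]=\beta e_1+\Sigma w(m-u)/v$ and $\mathbb E[\psi(m)(m-u)]/v=-B$. Hence
$$\mathbb E[\psi(m)z]=\beta Ae_1-B\Sigma w.$$
This also holds for $v=0$, since then $\Sigma w=0$. The remaining part of $\hat g$ is parallel to $w$, so
$$V(w)=\beta Ae_1-B\Sigma w-(\beta sA-vB)w.$$
Both formulas follow, using $v-\sigma^2=(\lambda-\sigma^2)(1-s^2)$. ∎

In particular, $V$ is the spherical gradient of $F$, and $\|V(w)\|\le C\|w-w^*\|$.

### A.3 Proof of Lemma 4

In this proof $y$ is a real variable. Put $f(y)=e^{\alpha-\tau}\psi(\tau+y)$. Then $f(y)=e^y$ for $y<0$. Because $\alpha\le2\gamma$, on $[0,\infty)$ the function $f$ is negative and nondecreasing, with $|f(y)|\le e^{-y}$.

Parametrize by $u=\beta s\in(0,\beta]$, and set
$$k=\frac{\lambda-\sigma^2}{\beta^2},\qquad\rho=ku,\qquad\mu=u-\tau,\qquad v=\lambda-ku^2>0,\qquad a=1+\frac{\rho\mu}v=\frac{\lambda-\rho\tau}v.$$
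Let $Y\sim\mathcal N(\mu,v)$. After rescaling by $e^{\alpha-\tau}$, write $A=\mathbb Ef(Y)$, and let $D=\mathbb E|Yf(Y)|>0$.

Pairing $y$ with $-y$ shows that $A\ge0$ when $\mu\le0$, strictly when $\mu<0$. If $\alpha=2\gamma$, then $f$ is odd and $A$ has the sign of $-\mu$. The drift $q$ is a fixed positive multiple of
$$Q=A-\rho\,\partial_\mu A=\mathbb E[f(Y)(a-\rho Y/v)]=aA+\rho D/v.\tag{6}$$

We will prove that **$\dot Q:=dQ/du<0$ at every zero of $Q$**. This implies the lemma. Indeed, $q(0,\lambda)>0$ by the sign observation, or by $\psi(0)>0$ when $\lambda=0$. If $q(\cdot,\lambda)$ had a zero in $(0,1)$, it would be positive to the right of its largest zero, contradicting $\dot Q<0$.

From now on, fix a zero of $Q$.

#### A.3.1 The case $\rho\le0$

Here $a>0$, so (6) gives $A\ge0$. We first check that $a\ge2/3$. Under U(a) or U(b) we have $\mu\le0$, so $a\ge1$. Under U(c), $|\rho|u\le\sigma^2-\lambda\le\lambda/2$. Therefore $v=\lambda+|\rho|u\ge3|\rho|u\ge3|\rho|\mu$, as needed.

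Now differentiate the identity $vQ/u=\mathbb E[f(Y)(\lambda/u-k\tau-kY)]$. The $u$-derivative of the log-density of $Y$ is $y(2a-1-\rho y/v)/v$ plus a term independent of $y$. That term contributes nothing because $Q=0$. Thus
$$v\dot Q=-\frac{\lambda A}u-\mathbb E\big[|Yf(Y)|\,(a-\rho Y/v)(2a-1-\rho Y/v)\big].\tag{7}$$
If $\rho=0$, the right side is negative. If $\rho<0$, the region $Y>0$ contributes a strictly positive amount to the expectation. It remains to show that $Y<0$ contributes a nonnegative amount.

Let $a_0\le a_1$ be the numbers $a$ and $2a-1$ in increasing order. Since $a\ge2/3$, we have $0<a_0\le a_1\le2a_0$. With $\zeta=\rho y/v$, the contribution of $Y<0$ is a positive multiple of
$$\int_0^\infty\zeta(a_0-\zeta)(a_1-\zeta)\,W(\zeta)\,d\zeta,$$
where $W$ is a Gaussian density centered at $\rho(\mu+v)/v=a-1+\rho<a_0$. With $W$ held fixed, this integral is affine in $a_1$ and nonnegative at $a_1=a_0$. So it suffices to treat $a_1=2a_0$.

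In that case the polynomial is the derivative of $R^2/4$, where $R(\zeta)=\zeta(2a_0-\zeta)$. As in Khinchine's representation of unimodal densities, write $W$ on $[0,\infty)$ as a mixture of indicators of its superlevel sets $[\zeta_1,\zeta_2]$. For each such interval, either $\zeta_1=0$ or $\zeta_1+\zeta_2\le2a_0$. In the first case $R(\zeta_1)=0$, and in the second $0\le R(\zeta_1)\le R(\zeta_2)$. Every interval therefore contributes $(R(\zeta_2)^2-R(\zeta_1)^2)/4\ge0$. Hence $\dot Q<0$.

#### A.3.2 The case $\rho>0$ and $A\ge0$

Let $p$ be the density of $Y$ at zero. Define the signed measure $\nu=f\,dy-\rho\,df$ and the function $\omega(y)=(\mu y-y^2/2)/v$. Then $Q=p\int e^\omega d\nu$. We have $\dot\mu=1$, $\dot v=-2\rho$ and $\dot\rho=\rho/u$, and at a zero $\rho\,\partial_\mu A=A$. Therefore
$$\dot Q=\frac pv\int(y+2\rho\omega)\,e^\omega d\nu-\frac Au.\tag{8}$$
This identity holds for either sign of $A$.

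When $A\ge0$, equation (6) forces $a<0$. The part of the expectation in (6) over $Y\ge0$ is then positive. The part over $Y<0$ must be negative, and integration by parts shows that it equals
$$(1-\rho)\,\mathbb E[e^Y\mathbf 1\{Y<0\}]+\rho p.$$
So $\rho>1$. It follows that $\nu$ is nonpositive away from the origin.

For $\theta\in[0,1]$, consider
$$K(\theta)=\int\exp\Big(\theta\omega(y)-(1-\theta)\frac y{2\rho}\Big)d\nu(y).$$
The integral converges because $1/(2\rho)<1$. The exponent vanishes at the origin, so the atom there contributes a constant and $K$ is concave. We have $K(1)=0$. Integration by parts and pairing $y$ with $-y$ give
$$K(0)=\tfrac12\int f(y)e^{-y/(2\rho)}dy>0.$$
Hence $K'(1)\le K(1)-K(0)<0$. The integral in (8) equals $2\rho K'(1)$, so $\dot Q<0$.

#### A.3.3 The case $\rho>0$ and $A<0$

Now $\mu>0$, which excludes U(b). Thus $\gamma\le\alpha\le2\gamma$. With $b=e^{\alpha-2\gamma}\le1$,
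$$\nu=(1-\rho)e^y\mathbf 1_{y<0}\,dy+\rho(1+b)\delta_0-(1+\rho)be^{-y}\mathbf 1_{y>0}\,dy.$$

We first show that $\int\omega e^\omega d\nu\le0$. Since $\omega(y)=\omega(2\mu-y)$, we may reflect the mass on $(2\mu,\infty)$ onto $(-\infty,0)$ without changing the integral of any function of $\omega$. The resulting measure $\bar\nu$ has three parts:

- density $b'e^y$ on $y<0$, where $\omega<0$ and $b'=1-\rho-(1+\rho)be^{-2\mu}$;
- an atom at the origin, where $\omega=0$;
- a negative density on $(0,2\mu)$, where $\omega>0$.

If $b'\ge0$, then $\omega\,d\bar\nu\le0$ and the claim follows. If $b'<0$, the function $\theta\mapsto\int e^{\theta\omega}d\bar\nu$ is concave. It equals $1-b\ge0$ at $\theta=0$ and vanishes at $\theta=1$. Its derivative at $1$ is therefore nonpositive, which is again the claim.

Since $df=|f|\,dy-(1+b)\delta_0$, equation (8) now gives
$$\dot Q\le-\frac Dv-\frac\rho v\,\mathbb E[Y|f(Y)|]+\frac{|A|}u.\tag{9}$$
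For $y>0$, put $W(y)=pe^{-y-y^2/(2v)}$ and $g_\pm(y)=be^{\mu y/v}\pm e^{-\mu y/v}$. Then
$$|A|=\int_0^\infty Wg_-,\qquad\mathbb E[Y|f(Y)|]=\int_0^\infty yWg_-,\qquad D=\int_0^\infty yWg_+.$$
The function $g_-$ is increasing and vanishes at some $y_0\ge0$. Thus $\mathbb E[Y|f(Y)|]\ge y_0|A|\ge0$. Also
$$g_-/g_+=\tanh\big(\mu y/v+\tfrac12\log b\big)\le\mu y/v,$$
so $|A|\le\mu D/v<uD/v$. Substituting both bounds into (9) gives $\dot Q<0$. This completes the proof of Lemma 4. ∎

### A.4 Proof of Lemma 5

Fix a radius $r\in\{2,1,\frac12,\dots\}$ with $r\ge\varepsilon$. Write a unit vector within distance $r$ of $w^*$ as $w=e_1+rb$, with $\|b\|\le1$. It suffices to bound from above
$$(P_n-P)\big[(\psi(z_1+rb^\top z)-\psi(z_1))\,a^\top z\big]\tag{10}$$
uniformly over such $b$ and over $\|a\|\le1$. Put $h=r^{3/4}\varepsilon^{1/2}$, and note that $\varepsilon^2\le\sqrt r\,\varepsilon\le h\le r$.

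*Step 1: clipping.* Let $k=\lceil n\varepsilon^2\rceil\le2n\varepsilon^2$. There are at most $(en/k)^k\le e^{2k\ell}$ sets of $k$ samples. By Lemma A.1 and a union bound, with probability at least $1-\delta/4$ every matrix formed by $k$ samples has operator norm at most $M\sqrt k$, where $M=C\sqrt\ell\ge1$. The mean contributes only $\beta\sqrt k$ to this norm. Enlarge $C$ so that also $\Pr(|a^\top z|>M)\le\varepsilon^4$ for all $\|a\|\le1$.

Let $[\cdot]$ denote clipping to $[-M,M]$. Define
$$m=z_1+r[b^\top z],\qquad\Gamma_{a,b}=(\psi(m)-\psi(z_1))\,[a^\top z].$$
On the event above, fewer than $k$ samples are clipped in each of the directions $a$ and $b$. By Cauchy–Schwarz, the sum of $|a^\top z|$ over any $k$ samples is at most $kM$. Replacing the integrand of (10) by $\Gamma_{a,b}$ thus changes its empirical mean by at most $CM\varepsilon^2$. By Cauchy–Schwarz again, its population mean changes by at most $C\varepsilon^2$.

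*Step 2: removing the jumps.* Write $\psi=\psi_0+\sum_jJ_j\mathbf 1\{\cdot\ge\tau_j\}$, where $\psi_0$ is bounded and 1-Lipschitz and there are at most two jumps. Obtain $\psi_h$ by replacing each step with a linear ramp on $[\tau_j-h,\tau_j]$. Then
$$|\psi(m)-\psi_h(m)|\le\chi_h(m):=\sum_j|J_j|\,(2-|m-\tau_j|/h)_+ .$$
Consequently $\Gamma_{a,b}\le\Gamma^+_{a,b}$, where
$$\Gamma_{a,b}^+=(\psi_h(m)-\psi(z_1))[a^\top z]+\chi_h(m)\,\big|[a^\top z]\big|.$$
By (5), $P(\Gamma^+_{a,b}-\Gamma_{a,b})\le2MP\chi_h(m)\le CM(h+\varepsilon^4)$. Therefore
$$(P_n-P)\Gamma_{a,b}\le(P_n-P)\Gamma_{a,b}^++CMh.$$

*Step 3: contraction.* Let $E=\{\min_j|z_1-\tau_j|\le3Mr\}$. Off $E$, we have $\chi_h(m)=0$ and $\psi_h(m)-\psi(z_1)=\psi_0(m)-\psi_0(z_1)$. So for fixed $z_1$, $\Gamma^+_{a,b}$ is a Lipschitz function of $(a^\top z,b^\top z)$ with constant
$$L(z_1)=CMr\,(1+\mathbf 1_E/h).$$
The density of $z_1$, multiplied by $1+z_1^2$, is bounded. Hence $\mathbb E[L^2(1+z_1^2)]\le CM^3r^3/h^2$. Apply Lemma A.3, conditionally on the sample, to a countable dense set of pairs $(a,b)$. Since $z_1$ and $z_2$ are independent,
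$$\mathfrak R\le C\sqrt{\mathbb E[L^2\|z\|^2]/n}\le CM^{3/2}r^{3/2}\varepsilon/h=CM^{3/2}h.$$

*Step 4: concentration.* We have $|\Gamma^+_{a,b}|\le CM$ everywhere, and $|\Gamma^+_{a,b}|\le CM^2r$ off $E$. Thus $P(\Gamma_{a,b}^+)^2\le CM^4r$. There are at most $C\ell$ radii. Apply Lemma A.2 to each, with $x=\log(C\ell/\delta)\le C\ell n\varepsilon^2$. With probability at least $1-\delta/4$, for all radii,
$$\sup_{a,b}(P_n-P)\Gamma^+_{a,b}\le C\big(M^{3/2}h+M^2\sqrt{r\ell}\,\varepsilon+M\ell\varepsilon^2\big)\le C\ell^{3/2}h.$$
For a given $w$, use the smallest radius that is at least $\max(\|w-w^*\|,\varepsilon)$. This completes the proof of Lemma 5. ∎

### A.5 Proof of Theorem 2

*The good event.* Let $\xi=(P_n-P)[\psi(z_1)z]$ and $\hat S=P_n\psi(z_1)^2\in(0,1]$. Given the first coordinates of the sample, $\xi_2$ has law $\mathcal N(0,\hat S\Sigma_2/n)$. So
$$G=\sqrt{n/\hat S}\;\xi_2\sim\mathcal N(0,\Sigma_2).$$
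Both $\psi(m)$ and $m\psi(m)$ are bounded. Hoeffding's inequality and Lemma A.1 with $k=1$ therefore give, with probability at least $1-\delta/2$,
$$\|\xi\|+|\hat S-S|+\|G\|/\sqrt n\le C\varepsilon.$$
We work on the intersection of this event with that of Lemma 5. The rest of the proof is deterministic.

Let $\hat V(w)=(I-ww^\top)\hat g(w)$ and $r=\|w-w^*\|$. Then
$$\big\|\hat V(w)-V(w)-(I-ww^\top)\xi\big\|\le C\ell^{3/2}\varepsilon^{1/2}\max(r,\varepsilon)^{3/4}.\tag{11}$$
We also have $|\langle\hat g(w),w\rangle|\le\sup_m|m\psi(m)|+2\alpha$. So for small $\eta$, the update (1) can be written as
$$w^+=\frac{w+\eta'\hat V(w)}{\sqrt{1+\eta'^2\|\hat V(w)\|^2}},\qquad\eta'=\frac\eta{1+\eta\langle\hat g(w),w\rangle}\in[\eta/2,2\eta].\tag{12}$$

*Proof of (3).* Put $\kappa'=\kappa(1+s_0)/2$. Since $1-w_1^2=(1+w_1)r^2/2$, Lemma 1 gives
$$\langle V(w),w^*-w\rangle=V_1(w)\ge\kappa'r^2\qquad\text{whenever }w_1\ge s_0.$$
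By Young's inequality, $C\ell^{3/2}\varepsilon^{1/2}r^{3/4}\le\kappa'r/4+C'\ell^6\varepsilon^2$. Hence (11) implies $\|\hat V-V\|\le\kappa'r/4+C\varepsilon$.

The normalization in (12) is the projection onto the unit ball, so it does not increase the distance to $w^*$. Writing $r_+=\|w^+-w^*\|$, for $\eta\le c$ we get
$$\begin{aligned}r_+^2&\le r^2-2\eta'\kappa'r^2+2\eta'r(\kappa'r/4+C\varepsilon)+C\eta'^2(r^2+\varepsilon^2)\\&\le(1-\eta'\kappa')r^2+\eta'\kappa'C_0\varepsilon^2\end{aligned}$$
for a constant $C_0$. The cap $w_1\ge s_0$ is the set $r^2\le2(1-s_0)$. It is invariant once $C_0\varepsilon^2\le2(1-s_0)$. Iterating gives $r_t^2\le4e^{-\kappa'\eta t/2}+C_0\varepsilon^2$, which proves (3).

*Proof of (4).* After $(C/\eta)\log(1/\varepsilon)$ steps, all iterates satisfy $r\le C\varepsilon$ and $\|\hat V\|\le C\varepsilon$. Lemma 1 and smoothness give $V_2(w)=-Hw_2+O(r^3)$. By (11),
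$$\hat V_2(w)=-Hw_2+\xi_2+O(\varepsilon^{6/5}).$$
Substituting into (12),
$$w_2^+-H^{-1}\xi_2=(I-\eta'H)(w_2-H^{-1}\xi_2)+O(\eta'\varepsilon^{6/5}).$$
Since $\kappa I\preceq H\preceq CI$, we have $\|I-\eta'H\|_{\rm op}\le1-\eta'\kappa$. After another $(C/\eta)\log(1/\varepsilon)$ steps, and at all later times, $\|w_2-H^{-1}\xi_2\|\le C\varepsilon^{6/5}$. Finally, $\|\xi_2-\sqrt{S/n}\,G\|\le C\varepsilon^2$. This proves (4).

*Proof of (ii).* Equations (11) and (12) give, uniformly on the sphere,
$$w^+=w+\eta'\big(V(w)+O(\eta+\varepsilon^{1/3})\big).\tag{13}$$
If $\kappa<0$, continuity provides $\lambda$ and $s_0<s_1<s_2<1$ such that $q(\cdot,\lambda)<0$ on $[s_1,s_2]$. Take $\Sigma_2=\lambda I$. For small $\eta$ and $\varepsilon$, Lemma 1 and (13) show that $w_1$ decreases whenever it lies in $[s_1,s_2]$. They also show that each step changes $w_1$ by less than $s_2-s_1$. So $\{w_1\le s_2\}$ is invariant. This completes the proof of Theorem 2. ∎

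In the same way, an interval on which $q>0$ cannot be crossed downward. Together the two barriers give the invariant band used in Section 4.

### A.6 Proof of Theorem 3

(i) The function $q(1,\cdot)$ is affine, so $H\succ0$ makes it positive on $[\lambda_-,\lambda_+]$. By Lemma 4, $q>0$ on $[0,1]\times[\lambda_-,\lambda_+]$. Continuity and compactness extend this to $[s_0,1]\times[\lambda_-,\lambda_+]$ for some $s_0<0$.

(ii) Let $f_j\perp e_1$ be a unit eigenvector of $\Sigma$ with $q(1,\lambda_j)<0$. Since $V$ is the spherical gradient of $F$, Lemma 1 gives
$$\frac d{ds}F\big(se_1+\sqrt{1-s^2}\,f_j\big)=q(s,\lambda_j).$$
So there are unit vectors $w^{(0)}$ arbitrarily close to $w^*$ with $F(w^{(0)})>F(w^*)$.

By Sard's theorem, $F$ has a regular value $F_0\in(F(w^*),F(w^{(0)}))$. By compactness, there is $\zeta>0$ with $\|V\|\ge\zeta$ on $\{|F-F_0|\le\zeta\}$. On the good event, (13) gives
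$$F(w^+)=F(w)+\eta'\big(\|V(w)\|^2+O(\eta+\varepsilon^{1/3})\big).$$
For small $\eta$ and $\varepsilon$, $F$ increases inside this band and changes by less than $\zeta$ in any step. Hence $\{F\ge F_0\}$ is invariant. This closed set contains $w^{(0)}$ and does not contain $w^*$. ∎

## B Proofs for Section 5

### B.1 Proof of Theorem 6(i)

The labels are independent of the vectors $z$, so they serve only as internal randomness. Replace $\hat w(Z)$ by $O^\top\hat w(OZ)$, where $O$ is an independent Haar orthogonal matrix. The new estimator is equivariant in law, and its constant risk $\mathcal R$ is the average over $U$ of the original risks. It suffices to bound $\mathcal R$ at $U=I$, where $\mathbb E\hat w_1=1-\mathcal R/2$.

Let $f_j\perp e_1$ be orthonormal eigenvectors of $\Sigma$ with $\lambda_j>0$. Rotate the plane spanned by $e_1$ and $f_j$ through an angle $\theta$. At $\theta=0$, the score of one sample and its variance are
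$$\langle f_j,z\rangle\Big[\frac\beta{\lambda_j}+(z_1-\beta)\Big(\frac1{\lambda_j}-\frac1{\sigma^2}\Big)\Big],\qquad I_j=\frac{\beta^2\sigma^2+(\lambda_j-\sigma^2)^2}{\sigma^2\lambda_j}.$$
By equivariance, the derivative of $\mathbb E_\theta\langle f_j,\hat w\rangle$ at $\theta=0$ is $\mathbb E\hat w_1$. Differentiating under the integral and applying Cauchy–Schwarz gives
$$(\mathbb E\hat w_1)^2\le nI_j\,\mathbb E\langle f_j,\hat w\rangle^2 .$$
Dividing by $nI_j$ and summing over $j$,
$$\mathcal R\ge(1-\mathcal R/2)^2\,\Lambda/n\ge(1-\mathcal R)\,\Lambda/n.$$
Rearranging proves the claim. ∎

### B.2 Proof of Theorem 6(ii)

The quantity $SH^{-2}$ is unchanged when $\psi$ is rescaled. So we may use the function $f$ of Appendix A.3, with $Y=\sigma(N-1)$. Then $S\le1$. Using $e^Y\ge1+Y$,
$$A_*\ge\Phi(1)-\sigma(\Phi(1)+\varphi(1))-\Phi(-1)\ge0.574.$$

Next, $\sigma B_*=-\mathbb E[f(Y)N]$. Integration by parts shows that $N<1$ contributes $\varphi(1)-\sigma\mathbb E[e^Y\mathbf 1_{N<1}]$. The contribution of $N\ge1$ lies in $[0,\varphi(1)]$. Hence
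$$0.157\le\sigma B_*\le0.484.$$
If $\alpha=2\gamma$, the second contribution equals $\varphi(1)-\sigma\mathbb E[e^{-Y}\mathbf 1_{N\ge1}]$, so $\sigma B_*\ge2\varphi(1)-\sigma\ge0.383$.

Let $b_0=0.157$, or $b_0=0.383$ when $\alpha=2\gamma$. For $\lambda\ge\sigma^2$, these estimates give
$$\beta A_*+(\lambda-\sigma^2)B_*\ge b_0\sqrt{\beta^2+(\lambda-\sigma^2)^2/\sigma^2}.$$
For $\lambda<\sigma^2$, the left side is at least $0.574\beta-0.484\sigma\ge0.52\beta$, while the square root is at most $1.005\beta$. So the inequality holds for all $\lambda\ge0$. Therefore $H\succ0$ and $S\operatorname{tr}(H^{-2}\Sigma_2)\le\Lambda/b_0^2$, which gives the constants 41 and 7.

The algorithm is rotation equivariant, so take $U=I$. Condition U(b) holds, and $w_1^{(0)}\ge0$ except with probability at most $e^{-n\beta^2/(2\sigma^2)}$. Apply Theorem 3 with $\delta=n^{-2}$, so that $\varepsilon^2=O(\log n/n)$. The remainder in (4) is $o(n^{-1/2})$, and $\|w^{(T)}-w^*\|^2=\|w_2^{(T)}\|^2+O(\varepsilon^4)$. The exceptional event has probability $O(n^{-2})$, so it contributes $o(1/n)$ to the expectations of both $\|w^{(T)}-w^*\|^2$ and $\|G\|^2/n$. The limit follows. ∎

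### B.3 Proof of Theorem 6(iii)

We use the following form of [13, Theorem 5.23]. Suppose a loss is Lipschitz near $\theta_0$ with a square-integrable constant and is almost surely differentiable at $\theta_0$. Suppose its mean has a second-order expansion with nonsingular Hessian $J$ at the minimizer $\theta_0$. Then any consistent empirical minimizer satisfies $\sqrt n(\hat\theta-\theta_0)\Rightarrow\mathcal N(0,J^{-1}\Omega J^{-1})$, where $\Omega$ is the second-moment matrix of the gradient at $\theta_0$.

Let $\zeta=(\gamma-\beta)/\sigma$ and $b=\beta\Phi(\zeta)-\sigma\varphi(\zeta)$, which is positive for small $\sigma$. The convex function $\mathcal L(w)=\mathbb E(\gamma-w^\top z)_+$ has gradient $-be_1$ at $e_1$. Thus $\mathcal L(w)\ge\mathcal L(e_1)+b(1-w_1)$, and $e_1$ is its unique minimizer on the ball. The uniform law of large numbers gives consistency of $\hat w^{\rm erm}$.

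Some point $(1+h)e_1$ outside the ball has strictly smaller population loss. With probability tending to one, it also has smaller empirical loss than every point of the ball. By convexity, $\hat w^{\rm erm}$ then lies on the sphere.

Use the chart $w=(\sqrt{1-\|w_2\|^2},w_2)$. Lemma 1's calculation, with $\psi(m)=\mathbf 1\{m<\gamma\}$, gives
$$J=bI+\frac{\varphi(\zeta)}\sigma\Sigma_2,\qquad\Omega=\Phi(\zeta)\Sigma_2.$$
As $\sigma\to0$, we have $J\to\beta I$ and $\Omega\to\Sigma_2$, which proves the statement about ERM.

For RCAD with $\alpha=\beta+\sigma<\gamma$, part (ii) bounds the total variance by $41\Lambda$. For fixed $\Sigma_2$ this is $O(\sigma^2)$. This completes the proof of Theorem 6. ∎
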